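# A short proof for the median in imprecise ordinal problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Destercke showed that, when uncertainty about an ordered label is modelled by a set of probabilities, the undominated predictions under the $L_1$ loss are the labels lying between the lower and upper medians. We derive this theorem in a few lines from the triangle inequality. The reason is that a label beaten by some higher label is already beaten by the next one. Taking signs in the same inequality gives his theorem on sign-preference, and adding a constant to it gives his theorem on quantiles. The proofs use only the definitions, and do not need the set of probabilities to be convex.

**keywords:** ordinal classification, imprecise probabilities, median, quantiles, maximality, sign-preference

## 1 Introduction

Grades, ratings and levels of severity are ordered, but usually have no meaningful numerical scale. The median is a natural prediction for such labels, and it has a classical justification as the minimizer of the expected $L_1$ loss [1]. When the available information only determines a set of probabilities [2], minimization is commonly replaced by the maximality rule, which discards a prediction when another one is better for all probabilities in the set [3].

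Destercke [4] proved that the labels surviving this rule under the $L_1$ loss form the interval between the lower and upper medians. He obtained the same interval for all strict V-shaped symmetric losses, using the sign-preference of Couso, Moral and Sánchez [5,6], and an interval of quantiles for linear losses. His proofs, the only earlier ones we know of, each have two parts: outer labels are dominated, and inner labels are pairwise incomparable. Each part needs its own bounding function and its own chain of inequalities between lower and upper expectations. The result on sign-preference also needs a separate lemma.

We replace these six arguments by one pointwise inequality and its equality case. The ingredients have a history. Bounding a difference of losses by a two-valued function is already done in [4]. Moving one step and weighing the mass on each side is the classical argument for precise medians, used for instance by Goldman [7] on trees. For a single probability, the result on sign-preference is a form of Black's median voter theorem [8] (see [9] for extensions). Our contribution is to choose a bound that holds for every competitor and is exact for the neighbouring one. Since it does not involve the probability, it passes to lower expectations and settles both inclusions at once.

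Section 2 gives the definitions. Section 3 proves the main theorem (Section 3.1) and its counterpart for sign-preference (Section 3.2). Section 4 treats quantiles. Propositions 1–3 are numbered as in [4], and detailed references to that paper are to the author's manuscript.

## 2 Setting

We identify the ordered labels $y_1\prec\dots\prec y_m$ with their ranks, so that $\mathscr Y=\{1,\dots,m\}$. We write $[a,b]=\{a,\dots,b\}$, and denote the two tails at $i$ by $A_i=[1,i]$ and $B_i=[i,m]$. Predicting $i$ when the truth is $j$ costs $\ell_{i,j}$, and $\ell_i$ is the function $j\mapsto\ell_{i,j}$.

### 2.1 Medians of a single probability

A probability mass $p$, with measure $P$ and expectation $\mathbb E_p$, has the set of medians
$$Me_p=\{i: P(A_i)\ge 1/2\ \text{ and }\ P(B_i)\ge 1/2\}.$$
Its smallest element is the first $i$ such that $P(A_i)\ge1/2$. Indeed, no earlier label qualifies, and this one satisfies $P(B_i)=1-P(A_{i-1})>1/2$, where $A_0=\emptyset$.

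### 2.2 Median bounds and maximality

Let $\mathscr P$ be a nonempty set of probability masses on $\mathscr Y$. As usual for imprecise probabilities, we take it to be closed. Remark 1 explains why this convention is needed and covers sets that are not closed. The lower expectation and the upper probability are
$$\underline{\mathbb E}(f)=\inf_{p\in\mathscr P}\mathbb E_p(f),\qquad \overline P(A)=\sup_{p\in\mathscr P}P(A),$$
and both bounds are attained, as $\mathscr P$ is compact.

The lower and upper medians $\underline{Me}$ and $\overline{Me}$ are the smallest and largest elements of $\bigcup_{p\in\mathscr P}Me_p$. By Section 2.1, $i<\underline{Me}$ means that $P(A_i)<1/2$ for every $p\in\mathscr P$. Thus
$$i<\underline{Me}\iff\overline P(A_i)<1/2. \tag{1}$$

Under maximality, $k$ *beats* $i$ if $\underline{\mathbb E}(\ell_i-\ell_k)>0$. The prediction $\hat Y$ is the set of unbeaten labels.

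## 3 Obtaining the median bounds from neighbouring labels

### 3.1 The $L_1$ loss

We start with the shape of a difference of losses. For $i<k$ and every $j$,
$$|i-j|-|k-j|\ \le\ (k-i)\bigl(1-2\cdot\mathbf 1_{A_i}(j)\bigr),\quad\text{with equality if }k=i+1. \tag{2}$$
If $j\le i$, both sides equal $i-k$. If $j>i$, this is the triangle inequality, and both sides equal $1$ when $k=i+1$.

**Proposition 1** *For the loss $\ell_{i,j}=|i-j|$, we have $\hat Y=[\underline{Me},\overline{Me}]$.*

*Proof* Take expectations in (2), and then the infimum over $\mathscr P$. For all $k>i$, this gives
$$\underline{\mathbb E}(\ell_i-\ell_k)\le(k-i)\bigl(1-2\overline P(A_i)\bigr),\quad\text{with equality if }k=i+1 .$$
So some higher label beats $i$ if and only if $\overline P(A_i)<1/2$ (for $i=m$, both statements are false). By (1), this happens if and only if $i<\underline{Me}$.

Reversing the order of the labels preserves the loss and exchanges the two median bounds. Hence some lower label beats $i$ if and only if $i>\overline{Me}$. The unbeaten labels are therefore those of $[\underline{Me},\overline{Me}]$. ∎

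The classical theorem on the precise median was not used. It is the special case $\mathscr P=\{p\}$.

The position of the jump in (2), immediately after $i$, is what makes the argument work. The two-valued functions of [4] jump at $k$, which gives a lower bound on $\ell_i-\ell_k$. This suits the first part of the proof there, but is not in general the upper bound that the second part requires: for $(i,j,k)=(1,2,3)$, the bound is $-2$ while the difference of losses is $0$.

*Remark 1* Closedness is left implicit in [4], but the statement can fail without it. Take $m=2$ and $\mathscr P=\{p:p(1)<1/2\}$. The only median is $2$, yet $\underline{\mathbb E}(\ell_1-\ell_2)=0$, so label $1$ is unbeaten. No generality is lost by our convention, since closing a set leaves its lower expectations unchanged. For an arbitrary nonempty $\mathscr P$, all three propositions therefore hold with the median or quantile bounds of its closure.

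### 3.2 Strict V-shaped symmetric losses

These are the losses $\ell_{i,j}=c(|i-j|)$ with $c$ strictly increasing. Label $k$ is *sign-preferred* to $i$ if
$$\underline{\mathbb E}\bigl(\operatorname{sgn}(\ell_i-\ell_k)\bigr)>0,$$
where $\operatorname{sgn}f=\mathbf 1_{(f>0)}-\mathbf 1_{(f<0)}$. The prediction $\hat Y_{SP}$ is the set of labels to which no label is sign-preferred.

**Proposition 2** *For every strict V-shaped symmetric loss, we have $\hat Y_{SP}=[\underline{Me},\overline{Me}]$.*

*Proof* The difference $\ell_{i,j}-\ell_{k,j}$ has the same sign as the left side of (2). Applying the nondecreasing function $\operatorname{sgn}$ to (2) thus gives, for $k>i$,
$$\operatorname{sgn}(\ell_i-\ell_k)\le1-2\cdot\mathbf 1_{A_i},\quad\text{with equality if }k=i+1. \tag{3}$$
The right side has lower expectation $1-2\overline P(A_i)$. By (1), some higher label is sign-preferred to $i$ if and only if $i<\underline{Me}$. Reversing the order, some lower label is sign-preferred to $i$ if and only if $i>\overline{Me}$. ∎

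*Remark 2* Symmetry can be replaced by Black's single-peakedness condition [8]: for each true label $j$, the map $i\mapsto\ell_{i,j}$ is strictly decreasing on $[1,j]$ and strictly increasing on $[j,m]$. The left side of (3) is then $-1$ for $j\le i$, is $1$ for $j\ge k$, and is at most $1$ in between. So (3) still holds. As the condition is preserved by reversing the order, Proposition 2 holds for all such losses.

## 4 Other quantiles and linear losses

For $0<\alpha<1$, the linear loss $L_\alpha$ equals $\alpha(i-j)$ if $i>j$, and $(1-\alpha)(j-i)$ otherwise. Equivalently,
$$\ell_{i,j}=\tfrac12|i-j|+\bigl(\alpha-\tfrac12\bigr)(i-j). \tag{4}$$
The set of $(1-\alpha)$ quantiles of $p$ is
$$Q_p^{1-\alpha}=\{i:P(A_i)\ge1-\alpha\ \text{ and }\ P(B_i)\ge\alpha\}. \tag{5}$$
Let $\underline Q^{1-\alpha}$ and $\overline Q^{1-\alpha}$ be the smallest and largest elements of $\bigcup_{p\in\mathscr P}Q_p^{1-\alpha}$. The first $i$ with $P(A_i)\ge1-\alpha$ satisfies $P(B_i)=1-P(A_{i-1})>\alpha$, so it is the smallest element of (5). As for (1), it follows that
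$$i<\underline Q^{1-\alpha}\iff\overline P(A_i)<1-\alpha. \tag{6}$$

**Proposition 3** *For the loss $L_\alpha$, we have $\hat Y=[\underline Q^{1-\alpha},\overline Q^{1-\alpha}]$.*

*Proof* Halve (2) and add the constant $(\alpha-\frac12)(i-k)$ to both sides. By (4), we obtain for $k>i$
$$\ell_i-\ell_k\le(k-i)(1-\alpha-\mathbf 1_{A_i}),\quad\text{with equality if }k=i+1.$$
The right side has lower expectation $(k-i)(1-\alpha-\overline P(A_i))$. By (6), some higher label beats $i$ if and only if $i<\underline Q^{1-\alpha}$.

Reversing the order exchanges $\alpha$ and $1-\alpha$ in both (4) and (5), and turns largest elements into smallest ones. Hence some lower label beats $i$ if and only if $i>\overline Q^{1-\alpha}$. ∎

*Remark 3* The two thresholds of (5) appear interchanged in Equation (22) of [4]. This is a misprint, as the proof given there uses the thresholds of (5). For instance, with $p=(1/2,1/2)$ and $\alpha=3/4$, labels $1$ and $2$ have expected losses $1/8$ and $3/8$. Definition (5) selects label $1$, whereas the interchanged thresholds would select label $2$.

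## 5 Conclusions and perspectives

The three characterizations of [4] all follow from inequality (2):

- as it stands, it gives the median interval under the $L_1$ loss;
- after taking signs, it gives the same interval under sign-preference;
- after rescaling and adding a constant, it gives the quantile interval under linear losses.

In each case, a label is discarded exactly when one of its neighbours is preferred to it, and the upper probability of one tail decides each such comparison. A natural next step would be to study labels arranged on trees or grids. Medians and majority winners are closely related there for a single distribution [9], and one may ask when comparisons between neighbours still suffice for a set of distributions.
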